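\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\EK}{\mathbb E_K}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\se}{\sigma_\varepsilon^2}
\newcommand{\sv}{\sigma_v^2}
\newcommand{\sev}{\sigma_{\varepsilon v}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Efficient First Stage in the Gaussian\\ Many-Instrument Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rules for tuning an instrumental variables (IV) first stage pick the best member of a given family. We determine what the best of all first stages can achieve. The model has one endogenous regressor, homoskedastic Gaussian errors, $K\to\infty$ orthonormalized instruments with $K/n\to\alpha<1$, and a concentration parameter of order $K$ or larger. We obtain a sharp local minimax bound for the exact mean squared error, over first stages whose coefficients have approximately a given empirical distribution. It is a first-order bound under many-instrument asymptotics and a second-order bound under stronger identification. It covers every estimator that is affine in the outcome, including IV-LASSO with any dictionary and penalty. It covers all estimators once the instruments may have arbitrarily small mean-zero direct effects. The efficient first stage solves a differential equation that depends on the degree of endogeneity. It differs from the best predictor whenever the coefficient distribution is not normal, and the best predictor can be arbitrarily inefficient even after bias correction. A feasible full-sample rule attains the bound without sparsity or beta-min conditions.
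\end{abstract}

\section{Introduction}

A researcher with many instruments has to turn them into one. If the first stage could be learned without error, the answer would be the best predictor of the endogenous regressor \citep{Chamberlain}, and all sufficiently accurate estimates of that predictor are first-order equivalent \citep{BCCH}. When estimation error matters, good prediction and precise IV estimation are different goals. \citet{MNS} make this point for the LASSO. They derive an approximate mean squared error (MSE) in which the complexity of the fit is priced at the squared degree of endogeneity, and they use it to select from a fixed list of dictionaries and penalties.

Their result raises a larger question. What would be selected if the list contained every possible first stage, and how precise would the resulting estimator be? In particular, is the price of complexity a defect of one estimator, which a bias correction or cross-fitting would remove, or is part of it unavoidable?

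This paper answers these questions for a homoskedastic Gaussian model with one endogenous regressor and $K\to\infty$ instruments, where $K/n\to\alpha<1$. We describe a first stage by its strength $\kappa$, which is of order $K$ or larger, and by the empirical distribution $G$ of its coefficients in an orthonormal basis. In a local minimax sense, the smallest attainable MSE is
\begin{equation}\label{eq:headline}
 \frac{\se}{\kappa-K\{R^*+o(1)\}}.
\end{equation}
Thus each instrument uses up $R^*$ units of strength. For $\alpha=0$,
\begin{equation}\label{eq:headline2}
 R^*=\min_f\Big\{\E[(f(\xi+v)-\xi)^2]+\rho^2\sv\,\E[f'(\xi+v)^2]\Big\},
\end{equation}
where $\xi\sim G$ and $v\sim N(0,\sv)$ are independent and $\rho$ is the correlation between the two errors. The first term is prediction error. The second is the part of the complexity cost that cannot be removed.

The bound applies to every estimator that is affine in the outcome. This class contains IV-LASSO and IV-post-LASSO on any dictionary, jackknife estimators, and cross-fitted estimators with any learner, provided that the instrument is built without the outcome. If the instruments may have mean-zero direct effects, however small, the bound applies to all estimators. A feasible rule attains it without knowledge of $G$ or the error covariance. The rule adds a penalty on the slope of the fit to Stein's unbiased risk estimate (SURE).

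The efficient first stage is a smoothed version of the best predictor, and endogeneity sets the amount of smoothing. The two differ whenever $G$ is not normal. For suitable sparse $G$, the bias-corrected best predictor has an asymptotic variance that exceeds the bound by an arbitrarily large factor.

The lower bound rests on showing that, near any sufficiently rich $G$, the only moments insensitive to the nuisance parameters are those generated by Stein's identity. A weighted information inequality turns this into a bound whose error is $o(K)$ however large $\kappa$ is. Attainment requires the same accuracy, so the effect of choosing the first stage from the data must be controlled in the exact MSE. We do this by a stability argument.

Our results continue the work on choosing instruments by higher-order MSE \citep{Nagar,DN,KO,Carrasco,MNS}, which optimizes within a specified family. \citet{Spiess} shows that first-stage shrinkage reduces bias. Optimality results for many instruments \citep{Hahn,CJ,AKM,Kolesar} center on limited information maximum likelihood (LIML) and other procedures that are invariant to rotations of the instruments, and such procedures cannot use the shape of $G$. Direct effects are studied by \citet{KCFGI}, and \citet{Kolesar} obtains bias-corrected two-stage least squares (2SLS) as the invariant minimum distance estimator when the reduced form is unrestricted. That estimator is efficient in our sense when $G$ is a centered normal law.

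The analysis is also connected to errors-in-variables regression. When the linear relation is exact, efficient methods use the outcome to denoise the regressor \citep{Lindsay,BR,Zhao}. When the slope is only a projection coefficient, \citet{CGK} show that the classical linear correction cannot be improved. Our direct-effects model lies between these cases, and \citet{GM} construct locally efficient estimators in related restricted-moment models. The moments we use are corrected scores \citep{Nakamura}; see \citet{Zhang} for the efficiency of such corrections in estimating sums of random variables. \citet{DGT} relate second-order efficiency to a nonparametric risk in a shift model. We are not aware of an earlier derivation of \eqref{eq:headline}--\eqref{eq:headline2}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:results} gives the results. The appendices contain all proofs.

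\emph{Notation.} We write $\EK[a_j]=K^{-1}\sum_{j\le K}a_j$ and $\id(x)=x$. The empirical distribution of the entries of $\pi\in\R^K$ is $G_\pi$, and $d$ is the bounded-Lipschitz metric for weak convergence.

\section{Model and Setup}\label{sec:model}

With controls partialled out, the outcome $y\in\R^n$ and regressor $x\in\R^n$ satisfy
\begin{equation}\label{eq:model}
 y=\beta x+Z\eta+\varepsilon,\qquad x=Z\pi+v.
\end{equation}
The coefficients $\pi\in\R^K$ are nonrandom, and $\kappa:=\lVert\pi\rVert^2$ is the strength of the instruments. The usual IV model has $\eta=0$.

\begin{assumption}[Gaussian Errors and Many Instruments]\label{a:gauss}\leavevmode
\begin{enumerate}[(i)]
\item The matrix $Z\in\R^{n\times K}$ is nonrandom with $Z'Z=I_K$. As $n\to\infty$, $K\to\infty$ and $K/n\to\alpha\in[0,1)$.
\item The pairs $(\varepsilon_i,v_i)$ are independent $N(0,\Omega)$. The unknown matrix $\Omega$ is nonsingular, with variances $\se,\sv$ and covariance $\sev=\rho\sigma_\varepsilon\sigma_v\ne0$.
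\end{enumerate}
\end{assumption}

We use the abbreviations
\[
 b:=\rho^2\sv,\qquad c:=\sv+b,\qquad
 \gamma_n:=\frac K{n-K},\qquad \gamma:=\frac\alpha{1-\alpha}.
\]
Some results allow small random violations of the exclusion restriction.

\begin{assumption}[Direct Effects of Size $\delta$]\label{a:direct}
The $\eta_j$ are independent of each other and of the errors, with $\E[\eta_j]=0$ and $\E\exp\{(1+\pi_j^2)\eta_j^2/\delta\}\le2$. For $\delta=0$, this means $\eta=0$.
\end{assumption}

The condition implies $\E[\eta_j^2]\le\delta/(1+\pi_j^2)$. The distributions of the $\eta_j$ are otherwise unknown and may differ across instruments. We will let $\delta\downarrow0$.

\subsection{Two-Step Estimators and Regret}

We call $\widehat\beta$ a \emph{two-step estimator} if $\widehat\beta=w(x)'y+w_0(x)$ for measurable functions $w$ and $w_0$. These may depend on the instruments in any way, and on independent randomization such as a fold assignment. Every estimator $\widehat\Pi'y/\widehat\Pi'x$ with a fitted instrument $\widehat\Pi=\widehat\Pi(x)$ has this form, whatever dictionary or learner produced the fit. LIML does not.

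The efficiency bound with a known optimal instrument is $\se/\kappa$. We measure the shortfall of an estimator from this benchmark by its \emph{regret},
\begin{equation}\label{eq:regret}
 \Reg(\widehat\beta):=\frac1K\left\{\kappa-\frac{\se}{\E[(\widehat\beta-\beta)^2]}\right\}.
\end{equation}
The expectation is the exact MSE. A regret of $r$ means that the MSE is $\se/(\kappa-Kr)$. If $\kappa$ is of order $K$, as in \citet{Bekker}, regret determines the first-order variance. If $\kappa=nH$ with $H$ fixed and $K=o(n)$, as in \citet{DN}, it determines the second-order term:
\[
 n\,\E[(\widehat\beta-\beta)^2]=\frac{\se}H+\frac{\se}{H^2}\,\frac{Kr}n+o(K/n).
\]

\subsection{The Cost of a First Stage}

The estimators that attain the bound come from a simple family. Let $X:=Z'x$ and $M:=I_n-ZZ'$. For a Lipschitz function $f:\R\to\R$, applied to each coordinate, define
\begin{equation}\label{eq:est}
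 \widehat\Pi_f:=Zf(X)-\gamma_n\EK[f'(X_j)]\,Mx,\qquad
 \widehat\beta_f:=\frac{\widehat\Pi_f'y}{\widehat\Pi_f'x}\,
 \mathbf 1\{\widehat\Pi_f'x\ge1\}.
\end{equation}
The multiple of $Mx$ makes $\E[\widehat\Pi_f'\varepsilon]=0$. The choice $f=\id$ gives bias-corrected 2SLS, and soft thresholding gives a bias-corrected IV-LASSO on $Z$.

For a distribution $G$ on $\R$, let $\xi\sim G$ and $v\sim N(0,\sv)$ be independent. In expectations under $G$, functions are evaluated at $\xi+v$. The \emph{cost} of $f$ is
\begin{equation}\label{eq:cost}
 R(f;G,\Omega,\gamma):=\E[(f-\xi)^2]+b\,\E[f'^2]+\gamma c\,(\E[f'])^2.
\end{equation}
The last term is the variance added by estimating the correction. Let
\[
 R^*:=R^*(G,\Omega,\gamma):=\inf_{h\in C_c^\infty(\R)}R(\id-h;G,\Omega,\gamma).
\]
This definition needs no moment condition on $G$.

On the same scale, the criterion of \citet{MNS} charges a LASSO fit $b\,\E[\widehat d^{\,2}+\widehat d\,]/K$ for its effective dimension $\widehat d$. The correction in \eqref{eq:est} removes the squared bias $b\,\E[\widehat d^{\,2}]/K$. For soft thresholding, the remaining charge $b\,\E[\widehat d\,]/K$ is the second term of \eqref{eq:cost}. That charge is negligible under their conditions, but it determines the form of the efficient first stage.

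\section{Main Results}\label{sec:results}

We first evaluate $R^*$ and show that it is the efficiency bound (Theorem~\ref{thm:bound}). We then attain it with a feasible rule (Theorem~\ref{thm:feasible}) and compare the efficient first stage with the best predictor (Theorem~\ref{thm:prediction}).

\subsection{The Efficiency Bound}

Let $p$ be the density of $\xi+v$, let $s:=-p'/p$, and let $Lh:=h''-sh'$. Write $H^1(p)$ for the locally absolutely continuous functions with $\E[h^2+h'^2]<\infty$. Define
\begin{equation}\label{eq:J}
 J:=\sup_{h\in C_c^\infty}\E[2h'-h^2-bh'^2],\qquad
 \tau^2:=\frac1J-c,\qquad A:=\frac c{1-\alpha}.
\end{equation}

\begin{prop}[Solution of the Cost Problem]\label{prop}
Let $\Omega$ and $\alpha$ be as in Assumption~\ref{a:gauss}, and let $G$ be any distribution.
\begin{enumerate}[(i)]
\item We have $0\le\tau^2<\infty$ and $R^*=A\tau^2/(A+\tau^2)$. The unique minimizer of the cost over $\id+H^1(p)$ is
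\begin{equation}\label{eq:ode}
 f^*=\id-\frac{A(c+\tau^2)}{A+\tau^2}\,h^*,\qquad h^*-bLh^*=s,
\end{equation}
where $h^*$ maximizes the objective in \eqref{eq:J} over $H^1(p)$.
\item If $G$ has finite variance, then $\tau^2\le\Var(\xi)$, with equality if and only if $G$ is normal. Point masses count as normal.
\item $R^*$ is lower semicontinuous in $G$ under weak convergence.
\end{enumerate}
\end{prop}

Setting $b=0$ would make $J$ the Fisher information of $p$, and for $\alpha=0$ part~(i) would become the identity of \citet{Brown} for the Bayes risk. Endogeneity damps this information. If $\alpha=0$ and $G$ has finite variance, then \eqref{eq:ode} can be written as
\[
 f^*-\rho^2\sv Lf^*=m,\qquad m(x):=\E[\xi\mid\xi+v=x]=x-\sv s(x).
\]
Hence $f^*$ averages the best predictor $m$ along the diffusion with generator $L$, run for an exponential time with mean $\rho^2\sv$.

Fix $\beta_0$, a matrix $\Omega_0$ as in Assumption~\ref{a:gauss}, and a distribution $G$. Fix also a sequence $\kappa_n$ with
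\begin{equation}\label{eq:strength}
 \kappa_n/K\to\bar\kappa\in(0,\infty],\qquad \bar\kappa\ge\textstyle\int\xi^2\,dG.
\end{equation}
Strict inequality describes a few strong instruments alongside many weak ones. For small $\delta>0$, define
\[
 \Theta_n(\delta):=\big\{(\beta,\Omega,\pi):\ |\beta-\beta_0|+\lVert\Omega-\Omega_0\rVert\le\delta,\ \
 d(G_\pi,G)\le\delta,\ \ |\kappa/\kappa_n-1|\le\delta\big\}.
\]
Let $\Theta_n^+(\delta)$ consist of these parameters together with all distributions of $\eta$ that satisfy Assumption~\ref{a:direct}.

\begin{theorem}[Efficiency Bound]\label{thm:bound}
Suppose Assumption~\ref{a:gauss} and \eqref{eq:strength} hold.
\begin{enumerate}[(i)]
\item In the model with $\eta=0$,
\[
 \lim_{\delta\downarrow0}\ \lim_{n\to\infty}\
 \inf_{\widehat\beta\ \mathrm{two\text{-}step}}\ \sup_{\Theta_n(\delta)}\Reg(\widehat\beta)
 =R^*(G,\Omega_0,\gamma).
\]
\item With the infimum taken over all estimators,
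\[
 \lim_{\delta\downarrow0}\ \lim_{n\to\infty}\
 \inf_{\widehat\beta}\ \sup_{\Theta_n^+(\delta)}\Reg(\widehat\beta)
 =R^*(G,\Omega_0,\gamma).
\]
\end{enumerate}
Each inner limit may be read as either the lower or the upper limit.
\end{theorem}

Part~(i) solves the problem of choosing among all first stages. The competitors may know $(\beta_0,\Omega_0,G,\kappa_n)$, and they need not be smooth or act coordinate by coordinate. Part~(ii) is a Gauss--Markov statement in the spirit of \citet{Hansen}. Estimators that are nonlinear in $y$, such as LIML, can have lower regret when $\eta$ is exactly zero. None of that gain survives arbitrarily small direct effects.

Two features delimit the result. The neighborhoods use one orthonormal basis and ignore the order of the coefficients, so additional knowledge, such as smoothness, would define a different problem. Also, precision is resolved to order $K$. If the fraction of nonzero coefficients vanishes, then $R^*=0$, and the theorem does not give the rate at which regret vanishes.

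\subsection{A Feasible Efficient First Stage}

Let $\check\beta:=\widehat\beta_{\id}$ be the pilot and let $\widehat\sigma_v^2:=x'Mx/(n-K)$. Let $\widehat\rho$ be the cosine of the angle between $M(y-\check\beta x)$ and $Mx$. Put $\widehat b:=\widehat\rho^2\widehat\sigma_v^2$ and $\widehat c:=\widehat\sigma_v^2+\widehat b$. The feasible criterion is
\[
 \widehat R(f):=\underbrace{\EK\big[\{X_j-f(X_j)\}^2+\widehat\sigma_v^2\{2f'(X_j)-1\}\big]}_{\text{SURE}}
 +\widehat b\,\EK[f'(X_j)^2]+\gamma_n\widehat c\,(\EK[f'(X_j)])^2.
\]
Let $\mathcal H$ be the Sobolev space with $\lVert h\rVert_{\mathcal H}^2=\int(1+x^2)(h^2+h'^2+h''^2)\,dx$. With $\lambda_K:=1/\log K$, select
\begin{equation}\label{eq:select}
 \widehat f:=\id-\widehat h,\qquad
 \widehat h:=\operatorname*{arg\,min}_{h\in\mathcal H}\big\{\widehat R(\id-h)+\lambda_K\lVert h\rVert_{\mathcal H}^2\big\}.
\end{equation}
The objective is quadratic, and the data enter only through the values of $h$ and $h'$ at the $X_j$. The solution therefore comes from a linear system of size at most $2K$. Without the last two terms of $\widehat R$, this is a penalized score estimator of the kind introduced by \citet{Cox}.

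\begin{theorem}[Feasible Attainment]\label{thm:feasible}
Suppose Assumption~\ref{a:gauss} holds, with $(\beta,\Omega)$ in a compact set on which $\Omega$ is nonsingular. There are a constant $C$ and a sequence $o_n\to0$ such that, for all such $(\beta,\Omega)$, all $\pi\in\R^K$, and all $\eta$ satisfying Assumption~\ref{a:direct} with $\delta\in[0,1]$,
\begin{equation}\label{eq:oracle}
 \Reg(\widehat\beta_{\widehat f})\le
 \min_{h\in\mathcal H}\big\{R(\id-h;G_\pi,\Omega,\gamma_n)+\lambda_K\lVert h\rVert_{\mathcal H}^2\big\}+C\delta+o_n
\end{equation}
when $n$ is large. Consequently, for every $(\beta_0,\Omega_0,G,\kappa_n)$ in Theorem~\ref{thm:bound},
\[
 \lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\Theta_n^+(\delta)}\Reg(\widehat\beta_{\widehat f})=R^*(G,\Omega_0,\gamma).
\]
\end{theorem}

Inequality \eqref{eq:oracle} concerns the exact MSE of the estimator that is actually computed, including the effect of selection. It places no restriction on $\pi$. The selected instrument uses the outcome only through the scalar $\widehat\rho^2$.

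\subsection{The Efficient First Stage and the Best Predictor}

Suppose for the moment that $\eta=0$ and that the $\pi_j$ are drawn independently from a distribution $G$ with $0<\E[\xi^2]<\infty$. If $f$ is Lipschitz and $\E[\xi f]>0$, then \eqref{eq:ND}, \eqref{eq:stein}, and the central limit theorem give $\sqrt K(\widehat\beta_f-\beta)\to_dN(0,V(f))$, where
\[
 V(f):=\frac{\se B(f)}{(\E[\xi f])^2},\qquad B(f):=\E[f^2]+b\,\E[f'^2]+\gamma c\,(\E[f'])^2.
\]
Since $R(f)=\E[\xi^2]-2\E[\xi f]+B(f)$, the minimum of $V$ over $H^1(p)$ is $\se/(\E[\xi^2]-R^*)$. It is attained only by multiples of $f^*$.

\begin{theorem}[Inefficiency of Prediction]\label{thm:prediction}
Let $\Omega$ and $\alpha$ be as in Assumption~\ref{a:gauss}.
\begin{enumerate}[(i)]
\item If $G$ is not normal, then $f^*$ is not a linear combination of $1$, $\id$, and $m$. If $G$ is not the point mass at zero, then $f^*$ does not vanish on any interval.
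\item For every $T<\infty$, there is a two-point distribution $G$ for which $R(m)>TR^*$ and $V(m)>TV(f^*)$.
\end{enumerate}
\end{theorem}

Thus, for nonnormal $G$, neither the best predictor nor any rule that sets small coefficients to zero minimizes the cost. Removing the many-instrument bias does not make prediction the right objective. In the example behind part~(ii), the best predictor rises steeply at the point where an instrument begins to look relevant. This steepness costs little in prediction error but adds a great deal of variance to the corrected moment.

\appendix
\section{Notation and Preliminary Reductions}

We write $C$ for a constant that does not depend on $n$ and may vary between occurrences.

\paragraph{Canonical coordinates.}
Complete the columns of $Z$ to an orthonormal basis of $\R^n$. From now on $(\varepsilon_j,v_j)$ are the errors in this basis, and they remain independent $N(0,\Omega)$. For $j\le K$ we observe $X_j=\pi_j+v_j$ and $Y_j=\beta X_j+\eta_j+\varepsilon_j$. The other $\nu:=n-K$ coordinates, which we call residual, have $\pi_j=\eta_j=0$. We also write $\varepsilon_j=av_j+u_j$, where $a:=\sev/\sv$ and $u_j$ is independent of $v_j$ with variance $\sigma_u^2>0$.

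\paragraph{Numerator and denominator.}
Let $\widetilde\sigma_{\varepsilon v}:=\nu^{-1}\sum_{j>K}\varepsilon_jv_j$, which has mean $\sev$ and variance $\se c/\nu$. Define
\begin{equation}\label{eq:ND}
\begin{split}
 N(f)&:=\sum_{j\le K}\{(\varepsilon_j+\eta_j)f(X_j)-\widetilde\sigma_{\varepsilon v}f'(X_j)\},\\
 D(f)&:=\sum_{j\le K}\{X_jf(X_j)-\widehat\sigma_v^2f'(X_j)\}.
\end{split}
\end{equation}
Then $\widehat\beta_f-\beta=N(f)/D(f)$ when $D(f)\ge1$, and in all cases $|\widehat\beta_f-\beta|\le|N(f)|+|\beta|$.

For a nonrandom Lipschitz $f$ evaluated at $X_j$, \citet{Stein} gives $\E[v_jf]=\sv\E[f']$ and $\E[(v_jf-\sv f')^2]=\sv\E[f^2]+\sigma_v^4\E[f'^2]$; see also \citet{BZ}. It follows that
\begin{equation}\label{eq:stein}
 \E[\varepsilon_jf-\sev f']=0,\qquad
 \E[(\varepsilon_jf-\sev f')^2]=\se\E[f^2]+\sev^2\E[f'^2].
\end{equation}
By independence across coordinates, with $\E[\xi f]$ and $B(f)$ computed at $(G_\pi,\Omega,\gamma_n)$,
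\begin{equation}\label{eq:moments}
\begin{split}
 \E[D(f)]&=K\,\E[\xi f],\\
 \E[N(f)^2]&=\se KB(f)+\sum_{j\le K}\E[\eta_j^2]\,\E[f(X_j)^2]+\frac{\se c}\nu\sum_{j\le K}\Var(f'(X_j)).
\end{split}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop}]
Because $p$ is positive and continuous, cutoffs and mollification show that $C_c^\infty$ is dense in $H^1(p)$. Give this space the norm $\lVert h\rVert_b^2:=\E[h^2+bh'^2]$. Stein's identity yields
\begin{equation}\label{eq:costh}
 R(\id-h)=c\,(1-2\E[h'])+\lVert h\rVert_b^2+\gamma c\,(1-\E[h'])^2.
\end{equation}
The functional $h\mapsto\E[h']$ is bounded and nonzero. Its Riesz representer is $h^*$, and $J=\lVert h^*\rVert_b^2=\E[h^{*\prime}]>0$. Testing against $C_c^\infty$ gives $h^*-bLh^*=s$.

Subject to $\E[h']=z$, the norm is uniquely minimized by $zh^*/J$. The resulting cost is
\[
 c(1-2z)+z^2/J+\gamma c(1-z)^2=A(1-z)^2+\tau^2z^2.
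\]
Costs are nonnegative, so $z=1$ shows that $\tau^2\ge0$. Minimizing at $z=A/(A+\tau^2)$ proves part~(i).

For part~(ii), multiples of $\id-\E[\xi]$ give $J\ge1/(\Var(\xi)+c)$. Equality holds exactly when $h^*=J(\id-\E[\xi])$. The differential equation then forces $s$ to be affine, so $p$ and $G$ are normal. Conversely, if $G$ is normal, then $(\id-\E[\xi])/(\Var(\xi)+c)$ is the representer.

For part~(iii), let $G_l\to G$ weakly, so that $p_l\to p$ uniformly. Pass to a subsequence along which $J_l$ tends to its upper limit. The representers $h_l^*$ have squared norms $J_l\le1/c$. A further subsequence therefore converges weakly in $H^1$ of every bounded interval to some $h$ with $\lVert h\rVert_b^2\le\lim J_l$. The set $\{|x|>T\}$ contributes at most $\{(bc)^{-1}\int_{|x|>T}p_l\}^{1/2}$ to $\int h_l^{*\prime}p_l=J_l$, so tightness gives $\E[h']=\lim J_l$. Hence $J\ge2\E[h']-\lVert h\rVert_b^2\ge\lim J_l$. The claim follows because $R^*$ is a continuous decreasing function of $J$.
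\end{proof}

\section{Proof of Theorem~\ref{thm:bound}}

\begin{proof}
The upper bounds are proved at the end of Appendix~\ref{app:feasible}. For the lower bounds, fix a small $\delta>0$ and $r<R^*(G)$. We show that, for all large $n$, no estimator in the relevant class has regret at most $r$ throughout the neighborhood. Set $\iota=1$ for part~(i) and $\iota=0$ for part~(ii). Error moments without an argument refer to $\Omega_0$.

\emph{Step 1: A least favorable direction.}
Clip $G$ to a large symmetric interval and convolve it with a narrow centered uniform distribution. By Proposition~\ref{prop}(iii), this gives a distribution $G_1$ with compact, infinite support such that
\[
 d(G_1,G)<\delta/4,\qquad R^*(G_1)>r,\qquad g:=\textstyle\int\xi^2dG_1\le(1+\delta/4)\bar\kappa.
\]
Taking $f=0$ shows that $R^*(G_1)\le g$. Choose $\zeta\in(0,\delta\bar\kappa/4)$ with $r+3\zeta<R^*(G_1)$.

For $\omega\in(0,\sigma_u^2/2)$, let $F:=G_1\otimes N(0,\omega)$ be a distribution for a scalar pair $(\xi,\eta)$. Let $\mathcal K$ be the linear space of bounded functions $k(\xi,\eta)$ with $\E_F[k]=0$ and $\E_F[\eta k\mid\xi]=0$. Define
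\[
 \Delta:=\frac1{\se c}\,\Omega_0\begin{pmatrix}0&1\\1&0\end{pmatrix}\Omega_0,\qquad
 \Sigma:=\Omega_0-2\iota\omega\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
Then $\Delta_{12}=1$, and the family $N(0,\Omega_0+t\Delta)$ has Fisher information $\frac12\operatorname{tr}\{(\Omega_0^{-1}\Delta)^2\}=1/(\se c)$ at $t=0$. For $k\in\mathcal K$, $\theta\in\R$, and small $|t|$, consider the path
\begin{equation}\label{eq:path}
 (\xi,\eta)\sim(1+tk)F,\qquad
 (W,X)\mid(\xi,\eta)\sim N\big((t\xi+\eta,\ \xi),\ \Sigma+t\theta\Delta\big).
\end{equation}
Let $i(t)$ be the Fisher information in $(W,X)$. The score of the complete data $(\xi,\eta,W,X)$ is a bounded term plus a quadratic polynomial in the Gaussian noise. Its fourth moment is bounded and its second moment is continuous in $t$. Its conditional second moment dominates the squared score of $(W,X)$, so the generalized dominated convergence theorem shows that $i(t)$ is continuous.

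By Lemma~\ref{lem:info} below, for every sufficiently small $\omega$ there are $k$ and $\theta$ with
\begin{equation}\label{eq:choice}
 i(0)+\frac{\theta^2}{\gamma\se c}<\frac{g-r-3\zeta}{\se}.
\end{equation}
If $\gamma=0$, then $\theta=0$ and the second term is omitted. We take $\omega$ small enough that also $\E_F[\exp\{(1+\xi^2)\eta^2/\delta\}\mid\xi]\le4/3$. Below, $|t|\le t_0$ for a small $t_0>0$ that does not depend on $n$. Given $\xi$, the distribution of $\eta$ in \eqref{eq:path} then has mean zero and density at most $3/2$ with respect to $N(0,\omega)$. It therefore satisfies Assumption~\ref{a:direct} and has variance at most $2\omega$.

\emph{Step 2: A submodel for the full sample.}
Let $\beta_t:=\beta_0+t$. Define $\Omega_t$ by requiring that $(\varepsilon+tv,v)$ have covariance $\Omega_0+t\theta\Delta$ when $(\varepsilon,v)\sim N(0,\Omega_t)$. We generate the data $(W_j,X_j)$, where $W_j:=Y_j-\beta_0X_j$, in three independent blocks.

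The first $K-1$ coordinates are independent draws from \eqref{eq:path}, with latent variables $(\pi_j,\eta_j)$, conditioned on an event $\mathcal A$. This is the event that the empirical distribution of $\pi_1,\dots,\pi_{K-1}$ is within $\delta/4$ of $G_1$ and $|K^{-1}\sum_{j<K}\pi_j^2-g|\le\zeta$. For small $t_0$, $\P_t(\mathcal A)\to1$ uniformly in $t$. Coordinate $K$ follows \eqref{eq:model} at $(\beta_t,\Omega_t)$, with $\eta_K=0$ and a nonrandom coefficient given by
\[
 \pi_K(0)^2=(\kappa_n-Kg)_+,\qquad \dot\pi_K(t)=\pi_K(t)\,\sev(t)/\se(t).
\]
The residual coordinates also follow \eqref{eq:model} at $(\beta_t,\Omega_t)$. For small $t_0$ and large $n$, every realization of $(\beta_t,\Omega_t,\pi)$ lies in $\Theta_n(\delta)$.

If $\iota=0$, the distribution of the data given $\pi$ belongs to $\Theta_n^+(\delta)$. If $\iota=1$, then given $\pi$ we have $y=\beta_tx+a(t)v+\widetilde u$, where $\widetilde u$ is independent of $v$, has mean zero, and has covariance at most $\sigma_u^2(t)I_n$. This is because we removed Gaussian noise of variance $2\omega$ and added direct effects of no larger variance. The MSE of a two-step estimator is
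\[
 \E\big[\{w(x)'(\beta_tx+a(t)v)+w_0(x)-\beta_t\}^2\big]+\E[w(x)'\Var(\widetilde u)\,w(x)],
\]
which is at most its MSE in the model with $\eta=0$ at $(\beta_t,\Omega_t,\pi)$.

In both cases, an estimator with regret at most $r$ throughout the neighborhood satisfies, in the submodel,
\begin{equation}\label{eq:assumed}
 \E_t[(\widehat\beta-\beta_t)^2]\le\frac1{\Lambda(t)},\qquad
 \Lambda(t):=\frac{\pi_K(t)^2+K(g-r-\zeta)}{\se(t)}>0.
\end{equation}

\emph{Step 3: Information in the submodel.}
Consider the first block before conditioning. Write $\mathcal O$ for its observed data and $U$ for its complete-data score, so that $\E[U^4]\le CK^2$. After conditioning, the observed score is $\E[U\mid\mathcal O,\mathcal A]$ minus its mean. By the conditional Cauchy--Schwarz inequality,
\begin{align*}
 \E\big[\mathbf 1_{\mathcal A}(\E[U\mid\mathcal O,\mathcal A]-\E[U\mid\mathcal O])^2\big]
 &=\E\left[\frac{\Cov(U,\mathbf 1_{\mathcal A}\mid\mathcal O)^2}{\P(\mathcal A\mid\mathcal O)}\right]\\
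 &\le\E[\Var(U\mid\mathcal O)\,\P(\mathcal A^c\mid\mathcal O)]
 \le CK\,\P(\mathcal A^c)^{1/2}.
\end{align*}
The first block therefore has information at most $Ki(t)+o(K)$, uniformly in $t$.

The covariance of coordinate $K$ contributes $O(1)$. Its mean contributes
\[
 (\pi_K,\dot\pi_K)\,\Omega_t^{-1}(\pi_K,\dot\pi_K)'=\pi_K(t)^2/\se(t),
\]
because $(\pi_K,\dot\pi_K)'$ is $\pi_K/\se(t)$ times the first column of $\Omega_t$. The residual block contributes $\nu\theta^2\{1+O(t)\}/(\se c)$. By \eqref{eq:choice} and continuity, for small $t_0$ and large $n$ the total information satisfies
\begin{equation}\label{eq:gap}
 I(t)\le\Lambda(t)-\zeta K/\se(t),\qquad|t|\le t_0.
\end{equation}

\emph{Step 4: A weighted information inequality.}
We use the van Trees argument in the weighted form of \citet{GL}. Let $q_t$ be the density of the data, and fix a nonzero $\chi\in C_c^\infty(-t_0,t_0)$. Integration by parts in $t$, the Cauchy--Schwarz inequality, and \eqref{eq:assumed} give
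\begin{align*}
 \int\chi^2\Lambda\,dt&=\iint(\widehat\beta-\beta_t)\,\partial_t(\chi^2\Lambda q_t)\\
 &\le\left(\int\chi^2\Lambda\,dt\right)^{1/2}
 \left(\int\big\{\chi^2I+(2\dot\chi+\chi\dot\Lambda/\Lambda)^2\big\}\,dt\right)^{1/2}.
\end{align*}
Since $|\dot\Lambda/\Lambda|\le C$, it follows that $\int\chi^2(\Lambda-I)\,dt\le C$. This contradicts \eqref{eq:gap} for large $K$.
\end{proof}

\subsection{Supporting Lemma}

\begin{lemma}[Information per Instrument]\label{lem:info}
For the paths \eqref{eq:path}, with the convention above when $\gamma=0$,
\[
 \inf_{k\in\mathcal K,\ \theta}\left\{i(0)+\frac{\theta^2}{\gamma\se c}\right\}\le\frac{g-R^*(G_1)}{\se-\omega}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Projection.}
Let $q$ be the density of $(W,X)$ at $t=0$. The score is $S_1+\theta S_2+S_k$, where $S_1$ comes from the mean, $S_2$ comes from the covariance, and $S_k=\E[k\mid W,X]$. In $L^2(q)\times\R$, project $(S_1,0)$ on the closed span of the vectors $(S_k,0)$ and, if $\gamma>0$, the vector $(S_2,(\gamma\se c)^{-1/2})$. Call the residual $(\psi,\psi_0)$.

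The infimum equals $\E[\psi^2]+\psi_0^2=\E[\psi S_1]$, and orthogonality gives $\psi_0^2=\gamma\se c(\E[\psi S_2])^2$. The infimum is therefore
\[
 \Gamma(\psi):=2\E[\psi S_1]-\E[\psi^2]-\gamma\se c\,(\E[\psi S_2])^2.
\]
Moreover, $\E[\psi]=0$ and $\E[\psi k]=0$ for every $k\in\mathcal K$.

\emph{Step 2: $\psi$ is a Stein moment.}
Let $\Psi(\xi,\eta)$ be the mean of $\psi$ under $N((\eta,\xi),\Sigma)$, and let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. Since $G_1$ has compact support, $q(z)\ge C^{-1}e^{-C\lVert z\rVert}\varphi_\Sigma(z)$. By the Cauchy--Schwarz inequality, $\psi$ is integrable under every translate of $\varphi_\Sigma$. Hence $\Psi$ is real analytic on $\R^2$.

The space $\mathcal K$ contains all bounded centered functions of $\xi$. It also contains all products $k_1(\xi)k_2(\eta)$ of bounded functions with $k_2$ orthogonal to $1$ and $\eta$, and such $k_2$ are dense in that orthogonal complement. Since $\Psi$ is centered and orthogonal to $\mathcal K$, it equals $\eta$ times a function of $\xi$, $F$-almost everywhere. The support of $G_1$ has an accumulation point, so analyticity gives
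\[
 \partial_\eta^2\Psi(\xi,\eta)=0,\qquad\Psi(\xi,0)=0\qquad\text{for all }(\xi,\eta)\in\R^2.
\]

By the first identity, every second difference of $\psi(w,x)$ in $w$ has mean zero under all translates of $\varphi_\Sigma$. It vanishes almost everywhere by completeness of the normal location family. Thus $\psi(w,x)=wf(x)-f_1(x)$ for locally square-integrable $f$ and $f_1$. Since $\Var(W\mid X)\ge\sigma_u^2-\omega$, we have $\E[f(X)^2]<\infty$. The lower bound on $q$ then shows that $f$, $wf$, and $f_1$ are integrable under every translate of $\varphi_\Sigma$.

Let $F_1$ be an antiderivative of $f_1$. By Stein's identity, $\Psi(\xi,0)=0$ becomes
\[
 0=\E[avf(\xi+v)-f_1(\xi+v)]=\frac{d}{d\xi}\,\E[(\sev f-F_1)(\xi+v)]
\]
for every fixed $\xi$. By completeness, $\sev f-F_1$ is constant. Because $\sev\ne0$, the function $f$ is locally in $H^1$, and
\[
 \psi=\psi_f:=wf(x)-\sev f'(x).
\]

\emph{Step 3: Evaluation.}
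For a smooth cutoff $\chi$, we have $\psi_{\chi f}=\chi\psi_f-\sev\chi'f$. Letting the cutoff expand and then mollifying shows that $\psi$ is an $L^2(q)$ limit of moments $\psi_f$ with $f\in C_c^\infty$. As $\Gamma$ is continuous, it suffices to bound it for such $f$.

Along \eqref{eq:path} with $k=0$, Stein's identity gives $\E_t[\psi_f]=t\,\E_t[\xi f]+t\theta\,\E_t[f']$. Hence $\E[\psi_fS_1]=\E[\xi f]$ and $\E[\psi_fS_2]=\E[f']$. By \eqref{eq:stein},
\[
 \E[\psi_f^2]=(\se+\omega-2\iota\omega)\,\E[f^2]+\se b\,\E[f'^2].
\]
With $\widetilde f:=(\se-\omega)f$, we obtain
\[
 \Gamma(\psi_f)\le2\E[\xi f]-(\se-\omega)B(f)=\frac{g-R(\widetilde f)}{\se-\omega}.
\]
Finally, $R(\widetilde f)\ge R^*(G_1)$ because $\id-\widetilde f\in H^1(p)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:feasible}}\label{app:feasible}

\begin{proof}
Let $h_n$ attain the minimum in \eqref{eq:oracle}. Put $f_n:=\id-h_n$ and $R_n:=R(f_n;G_\pi,\Omega,\gamma_n)$. Comparison with $h=0$ gives $R_n\le C$ and $\lVert h_n\rVert_{\mathcal H}^2\le C\log K$.

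Fix $\zeta>0$. If $\kappa-KR_n\le\zeta K$, then $\Reg\le\kappa/K\le R_n+\zeta$. We may therefore assume that $\kappa-KR_n>\zeta K$. Let $\bar D:=\E[D(f_n)]$. By \eqref{eq:moments}, $2\bar D\ge\kappa-KR_n$ and $\bar D\le\kappa+(\kappa KR_n)^{1/2}$. Hence $K=O(\kappa)$ and $\bar D\asymp\kappa$, with constants that depend on $\zeta$.

Write $U=\Ot(a_n)$ if every $L^q$ norm of $U$, $q<\infty$, is eventually bounded by $a_n$ times a constant and a power of $\log K$. These may depend on $q$ and $\zeta$, but the bound is uniform in the parameters and in any index $j$. Such bounds multiply, by H\"older's inequality. If $U=\Ot(\kappa^{-1/2})$, then $\P(|U|>1/2)$ vanishes faster than every power of $\kappa$. For sums we use the Marcinkiewicz--Zygmund inequality: if the $U_j$ are independent and centered in a Hilbert space and $q\ge2$, then $\lVert\sum U_j\rVert_{L^q}^2\le C_q\sum\lVert U_j\rVert_{L^q}^2$. A superscript $(j)$ means that $(\varepsilon_j,v_j,\eta_j)$ has been replaced by an independent copy. Let $\ell_j:=1+|\pi_j|$.

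\emph{Step 1: The pilot.}
We have $N(\id)=\Ot(\sqrt\kappa)$ and $D(\id)=\kappa+\Ot(\sqrt\kappa)$. Replacing coordinate $j$ changes each by $\Ot(\ell_j)$. When a denominator is below $\kappa/2$, we use the bound after \eqref{eq:ND} and the negligible probability of that event. This gives
\[
 \check\beta-\beta=\Ot(\kappa^{-1/2}),\qquad\check\beta-\check\beta^{(j)}=\Ot(\ell_j/\kappa).
\]
Let $\nu\widehat\sigma_u^2$ be the residual sum of squares from regressing $My$ on $Mx$. Then
\[
 \widehat\rho^2=\frac{z^2}{1+z^2},\qquad
 z:=\left(\frac{\widetilde\sigma_{\varepsilon v}}{\widehat\sigma_v^2}+\beta-\check\beta\right)\frac{\widehat\sigma_v}{\widehat\sigma_u},
\]
and $\rho^2$ is the same Lipschitz function of $a\sigma_v/\sigma_u$. Both variance estimates are scaled chi-squared variables with at least $\nu-1\ge K/C$ degrees of freedom. Therefore
\begin{equation}\label{eq:pilot}
 |\widehat\rho^2-\rho^2|+|\widehat\sigma_v^2-\sv|=\Ot(K^{-1/2}),\qquad
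 \widehat\rho^2-(\widehat\rho^{(j)})^2=\Ot(\ell_j/\kappa).
\end{equation}

\emph{Step 2: Stability of the selected first stage.}
The Sobolev inequality on unit intervals gives
\begin{equation}\label{eq:sobolev}
 (1+|x|)\{|h(x)|+|h'(x)|\}\le C\lVert h\rVert_{\mathcal H}.
\end{equation}
Let $e_x$ and $e_x'$ represent $h\mapsto h(x)$ and $h\mapsto h'(x)$ in $\mathcal H$. The Hilbert-space-valued function $T(x):=(e_x',\,e_x\otimes e_x,\,e_x'\otimes e_x')$ has norm at most $C/(1+|x|)$. Write $\widehat T=(\widehat T_1,\widehat T_2,\widehat T_3):=\EK[T(X_j)]$. The sample version of \eqref{eq:costh} shows that
\[
 \widehat h=\widehat c\,(1+\gamma_n)\big(\widehat T_2+\widehat b\,\widehat T_3+\gamma_n\widehat c\,\widehat T_1\otimes\widehat T_1+\lambda_KI\big)^{-1}\widehat T_1.
\]
The function $h_n$ is given by the same formula at $(\E[\widehat T],\sv,\rho^2)$. The inverse has norm at most $\log K$. By the resolvent identity, the formula is Lipschitz in $(\widehat T,\widehat\sigma_v^2,\widehat\rho^2)$, with constant $C(\log K)^2(1+\bar\sigma^2)^2$ when the variance arguments are at most $\bar\sigma^2$.

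We have $\widehat T-\E[\widehat T]=\Ot(K^{-1/2})$. Since $1/(1+|X_j|)\le(1+|v_j|)/\ell_j$, we also have $\widehat T-\widehat T^{(j)}=\Ot(1/(K\ell_j))$. Together with \eqref{eq:pilot}, this gives
\begin{equation}\label{eq:stable}
 \lVert\widehat h-h_n\rVert_{\mathcal H}=\Ot(K^{-1/2}),\qquad
 \lVert\widehat h-\widehat h^{(j)}\rVert_{\mathcal H}=\Ot\left(\frac1{K\ell_j}+\frac{\ell_j}\kappa\right).
\end{equation}

\emph{Step 3: The effect of selection on the numerator.}
Regard $N$ and $D$ as random linear functionals on $\mathcal H$. By \eqref{eq:stein} and \eqref{eq:sobolev}, their norms satisfy
\[
 \lVert N\rVert=\Ot(\sqrt K),\qquad\lVert N-N^{(j)}\rVert=\Ot(1/\ell_j),\qquad
 \lVert D\rVert=\Ot(K),\qquad\lVert D-\E[D]\rVert=\Ot(\sqrt K).
\]
Let $N_0:=\sum_{j\le K}\pi_j\varepsilon_j$, $D_0:=2\sum_{j\le K}\pi_jv_j$, and $U:=N(\widehat f)-N(f_n)=-N(\widehat h-h_n)$. The variables $\pi_j\eta_j$ are centered and uniformly sub-Gaussian. Expanding $N(\id)$ and $D(\id)$ and using \eqref{eq:stable}, we obtain
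\begin{equation}\label{eq:expand}
 N(f_n)=N_0+\Ot(\sqrt K),\qquad U=\Ot(1),\qquad D(\widehat f)=\bar D+D_0+\Ot(\sqrt K).
\end{equation}
The Cauchy--Schwarz bound on $\E[N_0U]$ is too weak when $\kappa$ is large. Instead, \eqref{eq:stable} gives
\[
 U-U^{(j)}=-(N-N^{(j)})(\widehat h-h_n)-N^{(j)}(\widehat h-\widehat h^{(j)})
 =\Ot\left(\frac1{\sqrt K\ell_j}+\frac{\sqrt K\ell_j}\kappa\right).
\]
Since $U^{(j)}$ is independent of $\varepsilon_j$ and $\sum_j\ell_j^2=O(\kappa)$,
\[
 \E[N_0U]=\sum_{j\le K}\pi_j\,\E[\varepsilon_j(U-U^{(j)})]=\Ot(\sqrt K).
\]
With \eqref{eq:expand}, this shows that $\E[N(\widehat f)^2]=\E[N(f_n)^2]+\Ot(\sqrt K)$.

\emph{Step 4: The exact MSE.}
Let $\Xi:=D(\widehat f)/\bar D-1=\Ot(\kappa^{-1/2})$. On $\{|\Xi|\le1/2\}$ we have $(1+\Xi)^{-2}\le1-2\Xi+C\Xi^2$. The complement is negligible, as in Step~1. Hence
\[
 \bar D^2\,\E[(\widehat\beta_{\widehat f}-\beta)^2]\le\E[N(\widehat f)^2]-2\E[N(\widehat f)^2\,\Xi]+\Ot(1).
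\]
By \eqref{eq:expand}, $N(\widehat f)^2\,\Xi=N_0^2D_0/\bar D+\Ot(\sqrt K)$, and $\E[N_0^2D_0]=0$ by Gaussian symmetry. In \eqref{eq:moments} at $f_n$, the last term is $\Ot(1)$ and the direct effects contribute at most $2\delta K(1+R_n)$. Therefore
\[
 \bar D^2\,\E[(\widehat\beta_{\widehat f}-\beta)^2]\le\se Q,\qquad Q:=KB(f_n)+C\delta K+\Ot(\sqrt K),
\]
where this $C$ does not depend on $\zeta$. Since $\bar D^2/Q\ge2\bar D-Q$ and $2\bar D-KB(f_n)=\kappa-KR_n$, we conclude that
\[
 \Reg(\widehat\beta_{\widehat f})\le R_n+C\delta+\Ot(K^{-1/2}).
\]
As $\zeta$ was arbitrary, \eqref{eq:oracle} follows.

\emph{Step 5: The local upper bounds.}
Fix $h\in C_c^\infty$. By \eqref{eq:costh}, $R(\id-h;G,\Omega,\gamma)$ is jointly continuous in $(G,\Omega,\gamma)$, with weak convergence for $G$. Evaluate the right side of \eqref{eq:oracle} at $h$, let $n\to\infty$ and $\delta\downarrow0$, and take the infimum over $h$. This bounds the limit in Theorem~\ref{thm:feasible} by $R^*$ and proves the upper bound in Theorem~\ref{thm:bound}(ii). The lower bound in that theorem gives equality.

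Steps~3 and~4 also apply with $\widehat h=h_n=h$, in which case $U=0$ and the constants may depend on $h$. They show that the two-step estimator $\widehat\beta_{\id-h}$ has regret at most $R(\id-h;G_\pi,\Omega,\gamma_n)+o(1)$, uniformly, when $\eta=0$. The same limits give the upper bound in Theorem~\ref{thm:bound}(i).
\end{proof}

\section{Proof of Theorem~\ref{thm:prediction}}

\begin{proof}
\emph{Part (i).}
The density $p$ extends to an entire function with $|p(z)|\le C\exp\{|z|^2/(2\sv)\}$, so $s$ is meromorphic. Suppose that $f^*$ is a linear combination of $1$, $\id$, and $m$. Then $h^*=a_0+a_1x+a_2s$ for some constants. If $a_2=0$, then \eqref{eq:ode} gives $(1-ba_1)s=a_0+a_1x$. This is impossible when $ba_1=1$, so $s$ is affine and $G$ is normal.

If $a_2\ne0$, then \eqref{eq:ode} takes the form
\[
 (s'-s^2/2)'=k_0+k_1x+k_2s
\]
for some constants, and this identity extends to the complex plane. If $p$ has no complex zeros, Hadamard's factorization theorem shows that it is the exponential of a quadratic, so $G$ is normal. If $p$ has a zero, then $s$ has a nonzero residue there. The left side is a derivative and has no residue, so $k_2=0$.

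In that case $\phi:=\sqrt p$ satisfies $\phi''=P\phi$ on $\R$, where $P=-(s'-s^2/2)/2$ is a polynomial of degree at most two. A positive concave function on a half-line is not square integrable, so $P$ is not negative on any half-line. A constant $P$ admits no nonzero solution in $L^2(\R)$. Thus $P$ is quadratic with a positive leading coefficient, and $\phi$ is an eigenfunction of a harmonic oscillator. The only positive eigenfunction is the Gaussian ground state, so $G$ is again normal. This proves the first claim.

The function $h^*$ solves a nonsingular linear differential equation with analytic coefficients, so $f^*$ is real analytic. If it vanishes on an interval, it vanishes everywhere. Then $\id\in H^1(p)$ and $R^*=\E[\xi^2]<\infty$. By Proposition~\ref{prop}, $R^*\le A\,\E[\xi^2]/(A+\E[\xi^2])$, which forces $\E[\xi^2]=0$.

\emph{Part (ii).}
Rescale so that $\sigma_v=1$. For large $t$, let $G$ put mass $w$ at $t$ and mass $1-w$ at zero, where $w/(1-w)=e^{-t^2/2}$. Then
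\[
 m(x)=\frac t{1+e^{-t(x-t)}}.
\]
On the interval $|x-t|\le1/t$ we have $m'\ge t^2/C$, and this interval has probability at least $w/(Ct)$. Hence $\E[m'^2]\ge wt^3/C$. Both $\E[\xi m]$ and $R^*$ are at most $\E[\xi^2]=wt^2$. Since $b>0$, it follows that
\[
 R(m)\ge\frac{wt^3}C\ge\frac tC\,R^*,\qquad V(m)\ge\frac1{Cwt}.
\]
Now let $f$ be soft thresholding at $t$. The normal tail bound and $e^{-t^2/2}\le2w$ give $B(f)\le Cw$, while $\E[\xi f]\ge wt/C$. Therefore $V(f^*)\le V(f)\le C/(wt^2)$. Letting $t\to\infty$ proves both claims.
\end{proof}

\end{document}
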